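# Transformers Can Approximate Nondeterministic Language Models on Every String

Claude

*Autonomous unpublished manuscript*

## Abstract

Svete and Cotterell (2024) proved that hard and sparse attention transformers represent every $n$-gram language model (LM) exactly. We extend their theorem to nondeterministic probabilistic automata. For every automaton whose graph is *switchable* and *solvable*, and every $\varepsilon>0$, we construct one transformer LM that assigns every string, of any length, its probability up to a factor of $e^{\pm\varepsilon}$. The attention can be hard, sparse, or soft. The class contains all $n$-gram LMs, their mixtures, all polynomially ambiguous counter-free automata, and all hidden Markov models with positive emission probabilities. For deterministic LMs in the class, the representation is exact. We also prove two converses. With algebraic weights and positional encodings, hard and sparse attention cannot achieve $\varepsilon=0$ on any nondeterministic finite-state LM. Unless $\mathsf{NC}^1\subseteq\mathsf{TC}^0$, the theorem holds for no larger class of graphs that is closed under products, substitutions, and trimming.

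## 1 Introduction

A language model (LM) is a probability distribution over strings, so the capacity of an architecture for language modeling is measured by the distributions it can define. Svete and Cotterell (2024) gave a first lower bound for transformers: with hard or sparse attention, they define every $n$-gram LM. Yang et al. (2025) then showed that unique hard attention transformers define the LMs of counter-free deterministic automata. In both results, one transformer is correct on all strings, and a prefix determines a single state of the automaton.

Many classical LMs have no such state. In a hidden Markov model (HMM), or even in a mixture of two unigram LMs, the probability of a string is a sum over paths, and there can be infinitely many next-symbol distributions. The published transformer constructions for such models let the depth grow with the length of the string, generate extra symbols, or bound the error of single predictions (§6). This leaves a question: for which nondeterministic automata can one fixed transformer get the probability of every string nearly right?

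We answer it with two conditions on the graph of the automaton. Under these conditions, one transformer matches all string probabilities up to a factor arbitrarily close to one (Theorem 3.1). If the LM is deterministic, the factor is exactly one (Theorem 3.2), which recovers the representability of $n$-gram LMs. We then show that the factor cannot be removed in general (Theorem 4.1) and that both conditions are needed (Theorem 4.2).

## 2 Preliminaries

Let $\Sigma$ be an alphabet and $\overline\Sigma=\Sigma\cup\{\text{EOS}\}$. For an LM $p$ over $\Sigma^*$, let $Z(w)$ be the probability that a string begins with $w$. When $Z(w)>0$, put $p(y\mid w)=Z(wy)/Z(w)$ and $p(\text{EOS}\mid w)=p(w)/Z(w)$. Then
$$p(y_1\cdots y_T)=p(\text{EOS}\mid y_1\cdots y_T)\prod_{t=1}^{T}p(y_t\mid y_1\cdots y_{t-1}).\tag{1}$$
For nonnegative numbers, and entrywise for matrices, $x'=xe^{\pm\varepsilon}$ means $e^{-\varepsilon}x\le x'\le e^{\varepsilon}x$.

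**Definition 2.1.** Two LMs $p,p'$ are **$\varepsilon$-equivalent** if $p'(w)=p(w)e^{\pm\varepsilon}$ for all $w\in\Sigma^*$. They are **weakly equivalent** if this holds with $\varepsilon=0$.

**Theorem 2.1 (Informal).** *Every switchable solvable automaton has an $\varepsilon$-equivalent transformer LM with hard, sparse, or soft attention, for every $\varepsilon>0$. If the automaton is deterministic, one can take $\varepsilon=0$.*

### 2.1 Language Modeling with Finite-State Automata

A **probabilistic finite-state automaton** (PFSA) consists of a finite state set $Q$, an initial distribution $\lambda$ (a row vector), nonnegative $Q\times Q$ matrices $M_y$ for $y\in\Sigma$, and a nonnegative column vector $\rho$ with $\sum_yM_y\mathbf 1+\rho=\mathbf 1$. Every state must have a path to a state of positive final weight. Writing $M_w=M_{y_1}\cdots M_{y_T}$ for $w=y_1\cdots y_T$, the PFSA defines
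$$p(w)=\lambda M_w\rho,\qquad Z(w)=\lambda M_w\mathbf 1.$$

Its **graph** has a transition $s\xrightarrow{y}q$ whenever $M_y[s,q]>0$. The PFSA is **deterministic** if it has one initial state and at most one transition per state and symbol. A finite-state LM is deterministic if some deterministic PFSA defines it.

**Definition 2.2.** A finite monoid is **solvable** if every group contained in it is solvable. A graph is solvable if the supports of the matrices $M_w$ form a solvable monoid under Boolean multiplication.

We use the standard fact that submonoids, products, and homomorphic images of solvable monoids are solvable (Eilenberg, 1976).

**Definition 2.3.** A graph is **switchable** if there is an $r\ge1$ with the following property. Let $q_0\cdots q_T$ and $q'_0\cdots q'_T$ be closed paths at the same state with the same label $y_1\cdots y_T$. Then, for every $0\le i\le T-r$, some path labeled $y_{i+1}\cdots y_{i+r}$ leads from $q_i$ to $q'_{i+r}$.

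If the property holds for $r$, it holds for all larger values. It does not require the LM to forget its past. The following automata are switchable and solvable.

1. **Polynomially ambiguous counter-free PFSAs.** Here the number of paths with a given label is polynomial in its length, and all groups in the support monoid are trivial. Two distinct closed paths at one state with the same label $w$ would give $2^k$ paths labeled $w^k$. So the two paths in Definition 2.3 coincide.
2. **$n$-gram LMs.** The automaton on reachable histories is deterministic. It is counter-free because $M_{w^n}$ and $M_{w^{n+1}}$ have the same support.
3. **HMMs with positive emission probabilities and an arbitrary transition matrix.** All $M_y$ have the same support, so the support monoid is commutative. The states $q_i$ and $q'_{i+r}$ lie in one strongly connected component, in cyclic classes that are $r$ steps apart. For large $r$, any two such states are joined by a path of length $r$.
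4. **Mixtures of the above.** Disjoint unions preserve both conditions.

### 2.2 An Aside about Approximation

Approximation in total variation says little about an architecture, because every LM is close to one with finite support. In contrast, $\varepsilon$-equivalence survives conditioning: after any prompt of positive probability, all continuations have the right probability up to $e^{\pm2\varepsilon}$.

This guarantee cannot be obtained by first approximating with a deterministic automaton. Let $p$ be the equal mixture of the two unigram LMs that give $(a,b,\text{EOS})$ the probabilities $(\frac12,\frac14,\frac14)$ and $(\frac14,\frac12,\frac14)$. Then
$$\frac{p(a^ib^j)}{p(a^i)}=4^{-j}\,\frac{2^i+2^j}{2^i+1}.$$
A deterministic PFSA with full support reaches the same state on infinitely many prefixes $a^i$, and its version of this ratio is the same for all of them. For $p$, the ratios at $i$ and $i'$ differ by a factor that tends to $(2^{i'}+1)/(2^i+1)$ as $j\to\infty$. This factor is unbounded. Hence no deterministic PFSA is $\varepsilon$-equivalent to $p$ for any finite $\varepsilon$.

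### 2.3 Transformer Language Models

We use the architecture of Svete and Cotterell (2024) with dot-product scores and ReLU multi-layer perceptrons (MLPs). The input has BOS at position $0$ and $y_t$ at position $t$. The initial vector $\mathbf x_t$ concatenates the one-hot encoding of the symbol with a positional encoding, which is a function of $t$ alone. A layer computes
$$\mathbf a_t=\mathbf x_t+\sum_{j=0}^t\boldsymbol\pi\big(\langle\mathbf q_t,\mathbf k_0\rangle,\dots,\langle\mathbf q_t,\mathbf k_t\rangle\big)_j\,\mathbf v_j,\qquad \mathbf z_t=\mathbf a_t+O(\mathbf a_t).$$
Here $\mathbf q_j,\mathbf k_j,\mathbf v_j$ are affine functions of $\mathbf x_j$, and $O$ is an MLP. There is no layer normalization. Our constructions use one head per layer, while the converses allow any number.

**Attention types.** For **hard** attention, $\boldsymbol\pi$ is uniform on the maximal scores. For **soft** attention, it is the softmax. For **sparse** attention, it is the sparsemax (Martins and Astudillo, 2016): $\boldsymbol\pi(\mathbf s)_j=\max(s_j-\tau,0)$, with $\tau$ chosen so that the weights sum to one.

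**Output.** The next-symbol distribution is $\operatorname{softmax}(\mathbf E\,F(\mathbf z_t))$, where $\mathbf z_t$ comes from the last layer and $F$ is an MLP. Eq. (1) then defines the transformer LM $p_{\mathcal T}$. As in the $n$-gram construction, zero probabilities come from entries $-\infty$ of $\mathbf E$. These may multiply only $\{0,1\}$-valued coordinates, with $0\cdot(-\infty)=0$.

A positional encoding is **short** if its entries are rationals whose numerators and denominators are bounded by a polynomial in $t$.

## 3 Transformer LMs for Switchable Solvable Automata

**Theorem 3.1.** *Let $p$ be defined by a switchable solvable PFSA with real weights. Let $\varepsilon>0$ and $c\ge2$. For each of hard, sparse, and soft attention, there is a transformer LM with a short positional encoding such that*
$$p_{\mathcal T}(y\mid w)=p(y\mid w)\,e^{\pm\varepsilon(|w|+2)^{-c}}\tag{2}$$
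*for all $y\in\overline\Sigma$ and all $w$ with $Z(w)>0$. In particular, $p_{\mathcal T}$ is $\varepsilon$-equivalent to $p$.*

*Proof intuition.* The transformer approximates the logarithms of the entries of $\lambda M_w$. There are three difficulties.

First, errors made at early positions are too large for use at late positions. The transformer therefore restarts at geometrically spaced positions and rereads the prefix at higher speed and higher precision.

Second, there can be exponentially many paths. We cut the prefix into chunks of logarithmic length. We restrict the matrix of each chunk to the states reachable from a given source and to those leading to a given target. Within a component of a switchable graph, the restricted matrix nearly has rank one.

Third, the resulting scalar weights must still be summed over all sources. The reachable sets evolve deterministically from left to right, and the sets leading to the target evolve deterministically from right to left. Solvability lets us decompose both motions into scalar recurrences, which attention can evaluate. The full proof is in Appendix B.

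**Theorem 3.2.** *If, in addition, $p$ is deterministic, then for each attention type there is a weakly equivalent transformer LM with a short positional encoding.*

*Proof intuition.* The true logits take finitely many values, so an MLP can round the approximate logits to them. See Appendix B.6.

## 4 Limits of Transformer LMs

The first converse explains why Theorem 3.1 is approximate. It allows all algebraic positional encodings, which include the short ones and the square roots used by Svete and Cotterell (2024).

**Theorem 4.1.** *Let $p$ be defined by a PFSA with algebraic weights. Suppose that $p$ is weakly equivalent to a hard or sparse attention transformer LM with real parameters and an algebraic positional encoding. Then $p$ is deterministic.*

*Proof intuition.* All logits lie in one finite-dimensional vector space over the algebraic numbers. This confines the next-symbol probabilities to a finitely generated multiplicative group, in which only finitely many positive tuples sum to one. See Appendix C.1.

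So, for these transformers, a switchable solvable LM with algebraic weights is exactly representable if and only if it is deterministic.

The second converse uses three operations on graphs.

- The **product** of two graphs over one alphabet runs them in parallel.
- A **substitution** introduces a new alphabet, each symbol of which acts as a fixed nonempty string over the old one.
- **Trimming** keeps the states that lie on a path from one given state to another.

Each operation preserves the class of switchable solvable graphs. The new support monoid is a homomorphic image of a submonoid of a product of the old ones, and the paths required by Definition 2.3 are inherited from the old graphs.

**Theorem 4.2.** *Let $G$ be a graph that is not switchable or not solvable. Then some graph obtained from $G$ by the three operations carries a PFSA $p$ with rational weights and the following property. For every language $L\in\mathsf{NC}^1$, there are a polynomial-length projection $x\mapsto w_x$ and numbers $\theta_n>0$ such that, for all $x$ of sufficiently large length $n$,*
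$$x\in L\ \Rightarrow\ p(w_x)\ge\theta_n,\qquad x\notin L\ \Rightarrow\ p(w_x)\le2^{-n}\theta_n.$$

In a projection, the output length depends only on $n$, and each output symbol depends on at most one input bit. All circuit classes in this paper are nonuniform.

*Proof intuition.* If $G$ is not solvable, Barrington's theorem applies directly. If it is not switchable, it has two parallel paths that can store a bit for arbitrarily long. Ten copies of $G$ then provide two registers with five values each, and the weights reward paths that copy one register to the other through a permutation. See Appendix C.2.

**Corollary 4.3.** *Assume $\mathsf{NC}^1\not\subseteq\mathsf{TC}^0$. Fix $\varepsilon>0$, and let $\mathcal G$ be a class of graphs closed under the three operations. The following are equivalent.*

1. *Every PFSA with graph in $\mathcal G$ has an $\varepsilon$-equivalent soft attention transformer LM with a short positional encoding.*
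2. *Every graph in $\mathcal G$ is switchable and solvable.*

## 5 Space Complexity

The depth, width, and parameters of the transformer in Theorem 3.1 do not depend on the length of the string. The transformer emits one symbol per step, without padding or intermediate symbols. Its positional encoding has constant dimension and $O(\log t)$ bits per entry, and its activations are polynomially bounded in $t$.

The encoding holds powers of $t$, arithmetic tables, and an enumeration of short state sequences. The only entries that record the weights of the automaton are the leading digits of finitely many constants.

For soft attention, unbounded encodings are unavoidable in this architecture. With bounded ones, changing a symbol other than the last moves the final representation by $O(1/t)$ (Hahn, 2020). This already excludes some trigram LMs.

## 6 Discussion and Related Work

**Deterministic automata.** The closest results are those of Svete and Cotterell (2024) and Yang et al. (2025). The latter also show that unique hard attention LMs miss some counter-free nondeterministic automata. Liu et al. (2023) use the Krohn–Rhodes theorem to simulate solvable deterministic automata in constant depth, with a network that depends on the length. Barceló et al. (2024) simulate temporal logic with counting by hard attention, and Yang et al. (2024) transfer this to soft attention. Theorem 3.2 is close to what these techniques already give. The contributions of this paper are the nondeterministic case and the two converses.

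**Nondeterministic automata.** Rizvi et al. (2024) simulate weighted automata, and Hu et al. (2024) simulate HMMs, with depth logarithmic in the length. Nowak et al. (2024) represent PFSAs by letting the model generate additional symbols. Akman et al. (2026) use filter stability to bound the prediction loss of transformers with a finite window. H. Yang et al. (2026) use HMMs and circuit complexity to separate plain transformers from models with latent reasoning. To our knowledge, no earlier result bounds the ratio of string probabilities of a nondeterministic finite-state LM and one fixed transformer over all of $\Sigma^*$ without additional symbols.

**Sources of the techniques.** Our integer programs follow RASP (Weiss et al., 2021) and its extension by prefix sums (Strobl et al., 2024). Lookup with quadratic scores appears in Barceló et al. (2024), and sharpening and rounding soft attention appear in Yang et al. (2024). Restarting and catching up is the global rebuilding method for data structures (Overmars, 1983). Pairing forward and backward state sets is the idea behind bimachines (Schützenberger, 1961). Birkhoff's contraction is a standard tool for HMM filters. Bell and Smertnig (2021) applied unit equations to weighted automata.

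## 7 Conclusion

The representation of $n$-gram LMs by transformers extends to all switchable solvable automata, at the cost of a factor arbitrarily close to one on each string. The converses show where this extension ends. Exact representation with hard or sparse attention requires determinism, and any graph outside the class generates an LM whose probabilities are $\mathsf{NC}^1$-hard to approximate.

## Limitations

The depth of our transformers is a large constant that depends on the automaton. For $n$-gram LMs, the constructions of Svete and Cotterell (2024) are smaller, and some use bounded encodings. Our encodings are designed for the simulation, and we make no claim about learning. Corollary 4.3 is conditional and classifies closed classes of graphs, so an individual PFSA outside our class may still be representable. We do not know whether Theorem 4.1 holds for soft attention.

## A Modeling Assumptions

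| Result | Automaton weights | Positional encoding | Attention |
|---|---|---|---|
| Theorems 3.1 and 3.2 | real | short | hard, sparse, soft |
| Theorem 4.1 | algebraic | algebraic | hard, sparse |
| Corollary 4.3 | real (rational for hardness) | short | soft |

## B Proofs: Simulation

A **feature** is a real function of a prefix. We write $f(t)$ or $f_t$ for its value on the prefix of length $t$. All asymptotic bounds are uniform over strings. Until Appendix B.6, identities need only hold for sufficiently large $t$.

### B.1 Multiplying with Attention

Fix an attention type. A polynomially bounded feature $f$ is **realizable** if, for every $c$, some transformer with a short encoding has a coordinate equal to $f(t)+O(t^{-c})$.

Attention takes convex combinations, so all coordinates of such a transformer are polynomially bounded. Several transformers can be combined by stacking their layers on disjoint coordinates. Hence symbol indicators and short functions of $t$ are realizable, and realizability is preserved by linear combinations and ReLU.

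**Lemma B.1.** *Products of realizable features are realizable.*

*Proof.* It suffices to approximate the product of two coordinates $x,y$ of a given transformer. Choose $C$ with $|x|,|y|\le t^C$. Below, $D$ is a sufficiently large integer.

*Soft and sparse attention.* The first entry of $\boldsymbol\pi(z,0)$ is $\frac12+\kappa z+O(|z|^3)$ near $z=0$, where $\kappa=\frac14$ for softmax and $\kappa=\frac12$ for sparsemax. The value $y(0)$ is a constant, so we may make it zero by subtracting a multiple of the BOS indicator. Let $\eta_j=j^{-D}$ for $j\ge1$ and $\eta_0=0$. Use a head with values $y(j)$ and scores
$$x(t)\eta_j-t^Dj(t-j).$$
These are dot products with the keys $(\eta_j,j,j^2)$. Positions other than $0$ and $t$ have score at most $-t$, so their total weight is zero or exponentially small. Subtracting $y/2$ from the output gives
$$u=\kappa t^{-D}xy+O(t^{4C-3D}).$$
A second head has values $j^D$ and scores $u(t)\mathbb 1[j>0]-t^Dj(t-j)$. Subtracting $t^D/2$ from its output gives $\kappa^2xy+O(t^{6C-2D})$.

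*Hard attention.* For each power of two $J$, label the position $j=J^2+aJ+b$, where $0\le a,b<J$, with $(a,b)$ and $J_j=J$. These ranges of positions are disjoint. Other positions have $J_j=0$ and zero keys and values. For an integer $\ell$, put
$$g_\ell(a)=J^\ell\Big(\frac{2a+1}{J}-1\Big).$$
Every point of $[-J^\ell,J^\ell]$ is within $J^{\ell-1}$ of this grid.

At position $t$, let $J$ be the largest power of two with $2J^2\le t$, so that $J>\sqrt{t/8}$. Let $[x]_\ell$ be the mean of the one or two grid points nearest to $x$. Consider the scores
$$2xg_\ell(a)-g_\ell(a)^2+2yg_{\ell'}(b)-g_{\ell'}(b)^2-t^D(J_j-J)^2.$$
The maximizers have $J_j=J$, and their labels form the Cartesian product of the two sets of nearest grid points. The values $g_\ell(a)$, $g_{\ell'}(b)$, and $g_\ell(a)g_{\ell'}(b)$ are short functions of $j$. They average to $[x]_\ell$, $[y]_{\ell'}$, and $[x]_\ell[y]_{\ell'}$, even when there are ties.

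Choose a constant $L$ with $t^C\le J^L$. Set $x_L=x$ and $x_{\ell-1}=x_\ell-[x_\ell]_\ell$, so that $|x_\ell|\le J^\ell$. Do the same for $y$. A constant number of heads computes
$$\sum_{-L'<\ell,\ell'\le L}[x_\ell]_\ell\,[y_{\ell'}]_{\ell'}=(x-x_{-L'})(y-y_{-L'})=xy+O(t^CJ^{-L'}).$$
Taking $L'$ large finishes the proof. ∎

### B.2 Running Integer Programs

Divide the positions into **epochs** $[K,4K)$. There are two **schedules**: $K$ ranges over the powers of $4$, or over twice the powers of $4$. Fix one of them. Let $K=K(t)$ be the start of the epoch containing $t$, with $K(t)=0$ before the first epoch.

A **table** is a polynomially bounded integer function of $t$ alone. An **input** is a table or a symbol indicator. **Programs** are the integer features built from inputs by finitely many of the following operations.

1. Addition, subtraction, multiplication, and $\max(\cdot,0)$.
2. The running sum $\sum_{j=K}^tf(j)$.
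3. Selection, which returns $v(j^*)$ for the last maximizer $j^*$ of $\langle\mathbf q(t),\mathbf k(j)\rangle$ over $K\le j\le t$. Here $v$ and the entries of $\mathbf q,\mathbf k$ are programs. If $\mathbf k$ and $v$ consist of inputs, the range may instead be $0\le j\le t$.

**Lemma B.2.** *Every program is realizable.*

*Proof.* We use induction on the program. Lemma B.1 handles the first operation. For the others, subtract $t^D(K(j)-K(t))^2$ from the scores, with $D$ chosen after all other parts of the head. Earlier epochs then get zero or exponentially small weight. Positions $j$ in the current epoch satisfy $j\ge t/4$, so their features are available with error $O(t^{-c})$ for any desired $c$.

For a running sum, use no other score and multiply the resulting mean by $t-K+1$.

For a selection, use the scores $t\big((t+1)\langle\mathbf q(t),\mathbf k(j)\rangle+j\big)$. The score of $j^*$ exceeds all others in the range by at least $t$. With sufficiently accurate queries and keys, the computed gap is at least $t-2$. All three attention types then return $v(j^*)$ to the required accuracy. Inputs are exact at every position, so for them the epoch penalty may be omitted. ∎

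Programs can compare integers and distinguish cases, since $\mathbb 1[f\ge1]=\max(f,0)-\max(f-1,0)$. Selection gives running maxima and the last position with a given property. With scores $2aj-j^2$, it looks up a value at a computed address $a$ in the epoch. Sums over intervals are differences of running sums.

Programs can also compute $\lfloor f/g\rfloor$ for $g\ge1$. If $0\le f<tg$, this quotient is the unique minimizer of $(2f-g+1-2jg)^2$ over $0\le j\le t$, which is a selection with keys $(j,j^2)$. In general, add $gt^D$ to make $f$ nonnegative and perform long division in base $t$. The quotient has a constant number of digits.

### B.3 Scalar Recurrences

A polynomially bounded feature $f$ is **programmable** if, for every $c$, there are a program $g$ and an integer $d$ with $f=g/K^d+O(K^{-c})$. Programmable features are realizable by Lemmas B.1 and B.2.

They include all polynomially bounded real functions of $t$. They are closed under sums, products, maxima, and running sums, and under lookups and case distinctions controlled by programs. A feature that, for every $c$, is within $O(K^{-c})$ of a programmable feature is itself programmable.

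**Lemma B.3.** *Let $f$ be programmable and $C>0$ a constant. If $f\le C\log K$, then $e^f$ is programmable. If $f\ge K^{-C}$, then $\log f$ is programmable.*

*Proof.* Fix $c$. For the exponential, clip $f$ from below at $-c\log K$ and cover the remaining range with nodes spaced $K^{-1/2}$ apart. For the logarithm, cover the range with a geometric progression of ratio $1+K^{-1/2}$. In both cases there are $O(\sqrt K\log K)$ nodes.

Store the nodes and their Taylor coefficients up to degree $D$ in tables at the positions $[K/2,K)$, rounded to multiples of $K^{-d}$ and scaled to integers. Repeat nodes to fill the range. A selection over inputs, with a quadratic penalty that excludes other positions, retrieves the node nearest to an approximation of $f$, together with its coefficients. The Taylor polynomial has error $O(K^{C-D/2})$ for the exponential and $O(K^{-D/2})$ for the logarithm. Choose $D$ first, and then $d$ and the accuracy of $f$. ∎

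A nonnegative feature $x$ is **log-programmable** if $\mathbb 1[x>0]$ is a program and $\log x$ is programmable. Throughout Appendix B, we use the placeholder $\log0=0$. Vectors and matrices are log-programmable if their entries are.

This class contains the nonnegative constants. It is closed under products, quotients, lookups, and case distinctions. It is also closed under sums, by Lemma B.3 and the identity
$$\log(e^a+e^b)=\max(a,b)+\log(1+e^{-|a-b|}).$$

All recurrences below restart from zero at the beginning of each epoch.

**Lemma B.4.** *If $a$ and $u$ are log-programmable scalars, so is the solution of $x_t=x_{t-1}a_t+u_t$.*

*Proof.* Begin a new segment at $K$ and at every position where $a_t=0$. Let $b(t)$ be the start of the current segment. Then $x_t>0$ exactly when $u_j>0$ for some $j\in[b(t),t]$, which a program can test. With $P_t=\sum_{j=K}^t\log a_j$, we have
$$x_t=e^{P_t}\sum_{j=b(t)}^tu_je^{-P_j}.$$
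Put $s_j=\log u_j-P_j$ if $u_j>0$, and $s_j=-K^D$ otherwise. For large $D$, the artificial terms change a nonzero sum by an exponentially small relative amount. It therefore suffices to show that
$$L_t=\log\sum_{j=b(t)}^te^{s_j}$$
is programmable.

Fix $c$. Changing each $s_j$ by $O(K^{-c})$ changes $L_t$ by $O(K^{-c})$. So we may assume that $s_j$ is a program divided by $K^d$. Put
$$W=\lceil(c+1)\log K\rceil,\qquad n_t=\max_{b(t)\le j\le t}\lfloor s_j/W\rfloor,\qquad f_t=e^{s_t-Wn_t}.$$
The feature $n_t$ is a program, because adding a large multiple of $b(j)$ to the key confines a selection to the current segment. Since $s_t-Wn_t<W$, Lemma B.3 shows that $f_t$ is programmable.

Within a segment, $n_j$ is nondecreasing. The positions of $[b(t),t]$ with $n_j=n_t$ and those with $n_j=n_t-1$ thus form adjacent intervals $I_0$ and $I_1$, the second possibly empty. Their endpoints are found from the last two positions at which $n$ changes or a segment starts. Hence
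$$Y_t=\sum_{j\in I_0}f_j+e^{-W}\sum_{j\in I_1}f_j$$
is programmable. The first position of $I_0$ contributes at least $1$. Every position of the segment outside $I_0\cup I_1$ has $s_j-Wn_t<-W$. So $Y_t$ differs from $e^{L_t-Wn_t}$ by at most $3Ke^{-W}$, and
$$L_t=Wn_t+\log Y_t+O(K^{-c}).\qquad∎$$

### B.4 Matrix Recurrences

Let $\mathcal E$ be a monoid of square Boolean matrices containing the identity matrix. A log-programmable matrix feature $A_t$ is **$\mathcal E$-shaped** if its support is always contained in some member of $\mathcal E$. The support is known exactly, so a program can choose such a member.

Call $\mathcal E$ **tractable** if the solution of
$$x_t=x_{t-1}A_t+u_t\tag{3}$$
is log-programmable for every $\mathcal E$-shaped $A$ and every log-programmable row vector $u$. Lemma B.4 says that the monoid $\{(1)\}$ is tractable.

Identify a map $\delta\colon P\to P$ on a finite set with the Boolean matrix that has ones at the entries $(i,\delta(i))$. Let $\mathcal D$ be a monoid of such matrices, or of their transposes. Define $\mathcal E\wr\mathcal D$ as the monoid of block matrices obtained from members of $\mathcal D$ by replacing each one with an arbitrary member of $\mathcal E$ and each zero with a zero block. For maps, this is the usual wreath product. The operation is associative and commutes with transposition.

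We use the following form of the Krohn–Rhodes theorem (Krohn and Rhodes, 1965; Eilenberg, 1976). The **flip-flop** consists of the identity and the two constant maps on $\{1,2\}$.

> Let $\mathcal D$ be a solvable monoid of maps on $P$. There is an iterated wreath product $\mathcal W$ of flip-flops and cyclic groups acting on themselves, a subset $P'$ of its states, and a surjection $\varphi\colon P'\to P$ with the following property. Every $\delta\in\mathcal D$ has a lift $\hat\delta\in\mathcal W$ that maps $P'$ into itself and satisfies $\varphi\circ\hat\delta=\delta\circ\varphi$ on $P'$.

**Lemma B.5.** *If $\mathcal E$ is tractable and $\mathcal D$ is a solvable monoid of maps, then $\mathcal E\wr\mathcal D$ and $\mathcal E\wr\mathcal D^\top$ are tractable.*

*Proof.* Let $\delta_t\in\mathcal D$ describe the block pattern at position $t$. Write $x_t[i]$ for the $i$-th block of $x_t$, and $A_t[i]$ for the block of $A_t$ that connects $i$ with $\delta_t(i)$. In the two cases, Eq. (3) reads
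$$x_t[i']=\sum_{i:\,\delta_t(i)=i'}x_{t-1}[i]A_t[i]+u_t[i']\qquad\text{and}\qquad x_t[i]=x_{t-1}[\delta_t(i)]A_t[i]+u_t[i].$$

*Cyclic groups.* Such a group equals its transpose. A running sum and a division give the total shift $g_t$ modulo the order of the group. The vectors $x_t[i+g_t]$ satisfy separate $\mathcal E$-shaped recurrences.

*The flip-flop.* Call $t$ a reset if $\delta_t$ is constant. Let $i_t$ be the value of the last constant map up to $t$, or $1$ if there is none. The block $x_t[3-i_t]$ satisfies an $\mathcal E$-shaped recurrence whose matrix is zero at resets. The block $x_t[i_t]$ satisfies an $\mathcal E$-shaped recurrence whose input, at a reset, also includes $x_{t-1}[3-i_{t-1}]A_t[3-i_{t-1}]$. Solve the two in this order.

*The transposed flip-flop.* At resets, put $F_t[i]=A_t[i]$ and $g_t[i]=u_t[i]$. At other positions, put
$$F_t[i]=F_{t-1}[i]A_t[i],\qquad g_t[i]=g_{t-1}[i]A_t[i]+u_t[i].$$
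The vector $g_t[i]$ and the rows of $F_t[i]$ solve $\mathcal E$-shaped recurrences. Since $\mathcal E$ is a monoid, $F_t[i]$ is $\mathcal E$-shaped. Now put
$$z_t=z_{t-1}F_{t-1}[i_t]+g_{t-1}[i_t]$$
at resets, and $z_t=z_{t-1}$ elsewhere. This is again an $\mathcal E$-shaped recurrence. Induction on $t$ gives $x_t[i]=z_tF_t[i]+g_t[i]$.

*The general case.* By associativity, $\mathcal E\wr\mathcal W$ and $\mathcal E\wr\mathcal W^\top$ are tractable. Lift the recurrence by using the map $\hat\delta_t$, the block $A_t[\varphi(j)]$ for $j\in P'$, and zero blocks elsewhere.

For $\mathcal D$, add the input $u_t[i]$ at one fixed preimage of $i$. By induction, the lifted solution satisfies $x_t[i]=\sum_{\varphi(j)=i}\hat x_t[j]$. For $\mathcal D^\top$, add the input at every preimage of $i$. Then $\hat x_t[j]=x_t[\varphi(j)]$ for $j\in P'$. In both cases, $x$ is log-programmable. ∎

### B.5 Computing the Forward Vector

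**Rereading the prefix.** Put $t_0=3K/2$ and
$$h(t)=\min\big(t,\max(0,4t-6K)\big).$$
For $t>t_0$, let $z_t=y_{h(t-1)+1}\cdots y_{h(t)}$. This string has four symbols when $t\le2K$ and one symbol afterward. Selections over inputs retrieve it. We have $z_{t_0+1}\cdots z_t=y_1\cdots y_{h(t)}$, and $h(t)=t$ for $t\in[2K,4K)$.

**Lemma B.6.** *For $t\ge t_0$, let $a$ be a program with $t_0\le a\le t$ and $t-a=O(\log K)$. Then $M_{z_{a+1}\cdots z_t}$ is log-programmable.*

*Proof.* Let $\Gamma$ be the set of strings of length at most four, and let $b=|\Gamma|$. Number its elements from $0$ to $b-1$, giving the empty string the number $0$. Put $\ell=\lfloor\log K/(2\log(b|Q|))\rfloor$. Number the sequences in $\Gamma^\ell$ in base $b$, least significant digit first.

There are at most $|Q|\sqrt K$ pairs of a sequence in $\Gamma^\ell$ and a state sequence in $Q^{\ell+1}$. List them in $[K,t_0)$, using $\ell$ positions per pair. Sort them into groups by the number of the sequence, the first state, and the last state. Tables give the boundaries of the pairs and groups, and the triple $(s,\gamma,q)$ at each position. A case distinction then gives the weight $M_\gamma[s,q]$.

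One application of Lemma B.4 multiplies the weights within each pair, and a second sums these products within each group. All groups have the same length. Therefore the matrix of any sequence in $\Gamma^\ell$ can be looked up from its number.

Cut the positions after $t_0$ into blocks of length $\ell$. The interval $(a,t]$ meets $O(1)$ blocks. On each intersection, sum the number of $z_j$ times $b^{(j-t_0-1)\bmod\ell}$. The result is the number of that piece, padded with empty strings. Look up the $O(1)$ matrices and multiply them. ∎

**Restricting to a component.** Let $U$ be a strongly connected component. Paths between states of $U$ stay in $U$. For $R,B\subseteq U$ and a string $v$, let $Rv$ be the set of states in $U$ reachable from $R$ by $v$, and let $vB$ be the set of states in $U$ from which $v$ leads into $B$. Put
$$\mathcal R=\{\{s\}w: s\in U,\ w\in\Sigma^*\},\qquad\mathcal B=\{w\{q\}:q\in U,\ w\in\Sigma^*\}.$$
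Let $N_v^{R,B}$ be the $U\times U$ matrix that equals $M_v$ on $R\times B$ and is zero elsewhere. For such a matrix $N$, define the column $\alpha=N\mathbf 1$ and the row $\beta=\mathbf 1^\top N/(\mathbf 1^\top N\mathbf 1)$, with $\beta=0$ if $N=0$.

**Lemma B.7.** *For a switchable PFSA, there are constants $C$ and $\theta\in(0,1)$ such that*
$$\alpha\beta=N_v^{R,B}\,e^{\pm C\theta^{|v|}}$$
*whenever $R\in\mathcal R$, $B\in\mathcal B$, and $|v|\ge r$.*

*Proof.* Assume $N=N_v^{R,B}\ne0$, and write $R=\{s\}w$ and $B=w'\{q\}$. For $0\le j\le|v|$, let $S_j=Rv_{\le j}\cap v_{>j}B$. This is the set of states visited at time $j$ by the paths from $R$ to $B$ labeled $v$.

Each such path extends to a path from $s$ to $q$ labeled $wvw'$. Appending one fixed path from $q$ to $s$ gives closed paths at $s$ with a common label. By switchability, the matrix of the substring of $v$ between times $j$ and $j'$ is strictly positive on $S_j\times S_{j'}$ whenever $j'-j\ge r$.

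Cut $v$ into $\lfloor|v|/r\rfloor$ pieces with lengths in $[r,2r)$. The matrix $N$ vanishes outside $S_0\times S_{|v|}$. On that set, it is a product of $\lfloor|v|/r\rfloor$ positive matrices from a fixed finite family.

For a positive matrix $A$, let
$$\Delta(A)=\max_{a,a',b,b'}\log\frac{A[a,b]\,A[a',b']}{A[a,b']\,A[a',b]}.$$
The contraction theorem of Birkhoff (1957) gives $\Delta(AA')\le\tanh(\Delta(A)/4)\,\Delta(A')$ for positive matrices of compatible sizes. Hence the positive part of $N$ has $\Delta\le C\theta^{|v|}$. Finally,
$$\alpha[a]\beta[b]=\frac{\sum_{a',b'}N[a,b']\,N[a',b]}{\sum_{a',b'}N[a',b']}=N[a,b]\,e^{\pm\Delta}.\qquad∎$$

**Lemma B.8.** *For a switchable solvable PFSA, the vector $\lambda M_{y_1\cdots y_{h(t)}}$ is log-programmable.*

*Proof.* For $t\le t_0$, the vector is $\lambda$. In general, the logarithms of its nonzero entries are $O(t)$ in absolute value. So it suffices, for each $c$, to find a log-programmable approximation within a factor $e^{\pm O(K^{-c})}$.

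Choose $m=\Theta(\log K)$ with $\theta^m\le K^{-c-1}$. The $i$-th **chunk** is $v_i=z_{t_0+(i-1)m+1}\cdots z_{t_0+im}$, which has at least $m$ symbols. Quantities with index $i$ are computed at position $t_0+im$. At other positions, the recurrence below uses the identity matrix and zero input.

By Lemma B.6, the matrix $M_{v_i}$ is log-programmable. So are the factors $\alpha_i^{R,B}$ and $\beta_i^{R,B}$ of $N_{v_i}^{R,B}$. The support of $M_{v_i}$ determines the maps $R\mapsto Rv_i$ and $B\mapsto v_iB$.

Treat the components in topological order. The restriction $x_i$ of $\lambda M_{v_1\cdots v_i}$ to a component $U$ satisfies
$$x_i[q]=u_i[q]+\sum_{k<i}\sum_{s\in U}u_k[s]\,M_{v_{k+1}\cdots v_i}[s,q].\tag{4}$$
Here $u_0$ is the restriction of $\lambda$ to $U$. For $k\ge1$, the vector $u_k$ is the weight that chunk $k$ carries into $U$ from earlier components. From now on, we compute $u_k$ from the approximations already obtained for those components.

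Fix one term of Eq. (4), and put $R_l=\{s\}v_{k+1}\cdots v_l$ and $B_l=v_{l+1}\cdots v_i\{q\}$. Every contributing path lies in $R_l\cap B_l$ after chunk $l$. Hence
$$M_{v_{k+1}\cdots v_i}[s,q]=\Big(N_{v_{k+1}}^{R_k,B_{k+1}}\cdots N_{v_i}^{R_{i-1},B_i}\Big)[s,q].\tag{5}$$
Replace each factor by its approximation $\alpha\beta$. There are at most $3K$ factors, all nonnegative. By Lemma B.7, Eq. (5) changes by a factor $e^{\pm O(K^{-c})}$.

We sum the resulting terms with a recurrence indexed by $\mathcal R\times\mathcal B$. For $i\ge1$, define
$$\xi_i[R',B]=\sum_{R:\,Rv_{i-1}=R'}\xi_{i-1}[R,v_iB]\;\beta_{i-1}^{R,v_iB}\alpha_i^{R',B}\;+\sum_{s:\,R'=\{s\}}u_{i-1}[s]\,\alpha_i^{R',B}[s],\tag{6}$$
omitting the first sum when $i=1$. Put $\tilde x_0=u_0$ and
$$\tilde x_i[q]=u_i[q]+\sum_{R\in\mathcal R}\xi_i[R,\{q\}]\,\beta_i^{R,\{q\}}[q].$$
Unroll Eq. (6). The source $(k,s)$ determines all first indices, and the target $(i,q)$ determines all second indices. So each source contributes exactly once, along the indices $(R_{l-1},B_l)$ of Eq. (5). Thus $\tilde x_i[q]$ is Eq. (4) with every factor replaced as above.

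It remains to evaluate Eq. (6). Let $\mathcal D_1$ be the monoid of maps $R\mapsto Rv$ on $\mathcal R$, and let $\mathcal D_2$ be the monoid of maps $B\mapsto vB$ on $\mathcal B$. These are homomorphic images of the support monoid and of its opposite, so both are solvable. The matrix of Eq. (6) has a nonzero entry from $(R,B')$ to $(R',B)$ only if $R'=Rv_{i-1}$ and $B'=v_iB$. It is therefore $\big((\{(1)\}\wr\mathcal D_1)\wr\mathcal D_2^\top\big)$-shaped. By Lemmas B.4 and B.5, $\xi$ and $\tilde x$ are log-programmable.

The relative errors accumulate over at most $|Q|$ components. At an arbitrary position $t>t_0$, look up the vector at the last chunk boundary and multiply it by the matrix of the unfinished chunk, using Lemma B.6. ∎

### B.6 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Every next-symbol probability is a quotient of nonnegative linear forms in the forward vector. Every large $t$ lies in $[2K,4K)$ for exactly one schedule, and there $h(t)=t$. Apply Lemma B.8 to both schedules and choose between them by multiplying with a table. For each $y\in\overline\Sigma$, this shows that the features
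$$\log p(y\mid w)\qquad\text{and}\qquad\mathbb 1[p(y\mid w)=0]$$
are realizable. We set both to zero when $Z(w)=0$.

Realize them with error $O(t^{-c-1})$. Apply the map $x\mapsto\operatorname{ReLU}(2x-\frac12)-\operatorname{ReLU}(2x-\frac32)$ to the indicators, which makes them exact for large $t$. In row $y$ of $\mathbf E$, put $1$ on the first feature and $-\infty$ on the second. Softmax normalization at most doubles the error in the logarithms. Hence Eq. (2) holds whenever $|w|\ge t_1$, for some constant $t_1$.

Finitely many prefixes remain. For each $1\le i<t_1$, add a head with scores $-\Lambda(j-i)^2$ and one-hot values. For a large constant $\Lambda$, it returns the encoding of $y_i$ within $\frac14$ at every $t\ge i$, and the same rounding makes this exact. Together with the tables $\mathbb 1[t=i]$ for $0\le i<t_1$, this lets an MLP compute the indicator of each prefix shorter than $t_1$. Adding suitable multiples of these indicators corrects all output coordinates on those prefixes.

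Since $\sum_{t\ge0}(t+2)^{-c}<1$, multiplying Eq. (2) along a string gives $p_{\mathcal T}(w)=p(w)e^{\pm\varepsilon}$. If $p(w)=0$, the first zero factor is reproduced exactly. The same bound holds for prefix probabilities, so $p_{\mathcal T}$ terminates with probability one. ∎

*Proof of Theorem 3.2.* If $p$ is deterministic, $\log p(y\mid w)$ takes finitely many values. Choose a continuous piecewise linear function that maps a neighborhood of each value to that value. Apply it to the approximate logits, which makes them exact for large $t$. Then correct the remaining prefixes as above. ∎

## C Proofs: Limits

### C.1 Exact Representation

We use two results from number theory.

- **Baker's theorem** (Baker, 1975). Logarithms of nonzero algebraic numbers that are linearly independent over $\mathbb Q$ are linearly independent over the algebraic numbers.
- **The unit equation theorem** (Evertse, 1984). Let $S$ be a finite set of prime ideals of a number field. The equation $x_1+\dots+x_k=1$ has finitely many solutions in $S$-units with no vanishing subsum. An $S$-unit is an element with valuation zero at every prime outside $S$.

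*Proof of Theorem 4.1.* Let $\mathbb A$ be the field of real algebraic numbers.

*Step 1: the finite logits lie in one finite-dimensional $\mathbb A$-subspace of $\mathbb R$.* The initial activations lie in $\mathbb A$. Suppose that all activations so far, on all strings, lie in a finite-dimensional space $V\ni1$. An affine map sends them into the span of the products of $V$ with finitely many parameters. ReLU returns its argument or zero.

Scores lie in the span $V'$ of $V\cdot V$. Hard attention weights are rational. A nonzero sparse attention weight equals $s_j-(\sum_{i\in I}s_i-1)/|I|$, where $I$ is the support, so it lies in $V'$. Attention outputs thus lie in the span of $V'\cdot V$. Induction over the layers proves the claim.

*Step 2: there are finitely many next-symbol distributions.* Since $p_{\mathcal T}=p$ has total mass one, the two models have the same conditional probabilities whenever $Z(w)>0$. Let $\mathbb K$ be the number field generated by the weights of the PFSA. Every ratio $\gamma=p(y\mid w)/p(y'\mid w)$ of positive probabilities lies in $\mathbb K$, and $\log\gamma$ is a difference of logits.

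By Step 1 and Baker's theorem, these logarithms span a finite-dimensional $\mathbb Q$-space. So there are ratios $\gamma_1,\dots,\gamma_k$ such that every ratio has a positive power in the group they generate. Choose a finite set $S$ outside of which the weights are integral and the $\gamma_i$ are units. Then every ratio is an $S$-unit.

Let $\nu$ be the valuation at a prime outside $S$, and suppose that $\nu(Z(w))=0$, as holds for the empty prefix. Consider
$$Z(w)=p(w)+\sum_{y\in\Sigma}Z(wy).$$
The nonzero terms on the right have a common valuation, because their ratios are $S$-units. This valuation is nonnegative by integrality. It cannot be positive, because $\nu(Z(w))=0$. By induction, all nonzero $Z(w)$ and $p(w)$ are $S$-units.

The positive entries of each next-symbol distribution are therefore $S$-units that sum to one. By positivity, no subsum vanishes. The unit equation theorem leaves finitely many distributions.

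*Step 3: $p$ is deterministic.* For $Z(w)>0$, define the residual LM
$$p_w(v)=\frac{p(wv)}{Z(w)}=\frac{\lambda M_w}{Z(w)}\,M_v\rho.$$
The spaces spanned by $\{M_v\rho:|v|\le j\}$ grow strictly with $j$ until they stabilize. Hence $p_w$ is determined by its values on strings shorter than $|Q|$. Each of these values is zero or a product of at most $|Q|$ next-symbol probabilities, so there are finitely many residuals.

Take the residuals as states, starting from $p$. Give the transition $p_w\xrightarrow{y}p_{wy}$ the weight $p(y\mid w)$, and give $p_w$ the final weight $p(\text{EOS}\mid w)$. This deterministic PFSA defines $p$. ∎

### C.2 Graphs Outside the Class

We use the theorem of Barrington (1989). Every finite nonsolvable group $H$ has an element $g\ne1$ with the following property. Each language in $\mathsf{NC}^1$ has a polynomial-length projection to sequences over $H$ whose product is $g$ on members and $1$ on nonmembers. For $H=S_5$, one can take $g$ to be a five-cycle. Since $\mathsf{NC}^1$ is closed under complement, the two outcomes can be exchanged.

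*Proof of Theorem 4.2.* First suppose that the support monoid contains a nonsolvable group $H$. Every element of $H$ is the support of a nonempty string; for the identity of $H$, use a power of a string for $g$. By a substitution, take $H$ as the alphabet. The matrix $g$ and the identity of $H$ differ in some entry $(s,q)$. Trim to the paths from $s$ to $q$, and choose positive rational weights with $s$ the only initial state and $q$ the only final state. The two outcomes of the projection then give positive and zero probability. Let $\theta_n$ be the least positive probability of a string of the relevant length.

Now suppose that $G$ is not switchable.

*Storing a bit.* Take a violation of Definition 2.3 with $r$ large. Color each pair $j<k$ in $[i,i+r]$ with the support of $y_{j+1}\cdots y_k$ and the states $q_j,q'_j,q_k,q'_k$. By Ramsey's theorem there is a monochromatic triangle. Its first two vertices $j<k$ give a nonempty string $e=y_{j+1}\cdots y_k$ with idempotent support, and states $a=q_j=q_k$ and $b=q'_j=q'_k$.

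The string $e$ labels loops at $a$ and at $b$. It does not lead from $a$ to $b$, since that would supply the missing path. By idempotence, no power of $e$ does. The string $d=e\,y_{k+1}\cdots y_T\,y_1\cdots y_j$ leads from each of $a,b$ to each of $a,b$.

*Two registers.* Take ten copies of $G$, divided into registers $0$ and $1$ with five copies each. A register **holds** $i$ if its $i$-th copy is in state $b$ and the other four are in state $a$. While a register reads only $e$, it cannot pass from holding one value to holding another.

Let $\tau$ range over the permutations in $S_5$ and the partial map $\{1\mapsto1\}$. Introduce the following symbols by substitution, and form the product of the ten copies.

- The symbols $\mathtt r_0$ and $\mathtt r_1$ act as $d$ on the indicated register and as $e$ on the other.
- The symbol $\mathtt c_\tau$ acts as $e$ on all copies.

A **$\tau$-state** is a state in which, for some $i$, register $0$ holds $i$ and register $1$ holds $\tau(i)$. Put $N=|Q|^{10}$ and $\Lambda=2N$. Give weight $\Lambda$ to the $\mathtt c_\tau$-transitions that leave a $\tau$-state, and weight $1$ to all other transitions.

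To obtain a PFSA, multiply all weights by a rational $\kappa>0$ so small that the total outgoing weight of each state is at most $\frac12$. Use the remainders, which lie in $[\frac12,1]$, as final weights. Initially, both registers hold $1$. The weights below are those before scaling.

*The weight of one block.* Let $W_m$ be the total weight of the closed paths labeled $\mathtt c_\tau^m$ at a $\tau$-state. Such a path visits no other state in which both registers hold a value. Permuting the copies within each register therefore shows that $W_m$ depends neither on $\tau$ nor on the $\tau$-state. The loop at the state gives $W_m\ge\Lambda^jW_{m-j}$ for $0\le j\le m$.

Consider all paths labeled $\mathtt c_\tau^m$, with arbitrary endpoints. Those that visit no $\tau$-state have total weight at most
$$N^{m+1}\le N2^{-m}W_m.$$
Every other path visits exactly one of the at most five $\tau$-states. Fix that state, the time $j$ of the first visit, and the time $m-j'$ of the last visit. These paths have total weight at most $\Lambda N^{j+j'}W_{m-j-j'}\le\Lambda W_m$. So all paths together have weight at most $6\Lambda(m+1)^2W_m$.

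*The reduction.* Barrington's theorem gives permutations $\sigma_1,\dots,\sigma_{k-1}$ whose composition fixes $1$ exactly when $x\in L$. Pad with identities so that $k\ge n$, and let $\sigma_k=\{1\mapsto1\}$. Put $\tau_j=\sigma_j$ for odd $j$ and $\tau_j=\sigma_j^{-1}$ for even $j$. With $m=k^2$, define
$$w_x=\prod_{j=1}^k\mathtt r_{j\bmod2}\,\mathtt c_{\tau_j}^m.$$
Suppose that a path visits a $\tau_j$-state in every block $j$. By induction, register $j\bmod2$ holds $\sigma_j(\cdots\sigma_1(1))$ at that visit. For $j=k$, this is possible only if $x\in L$.

If $x\in L$, the symbols $\mathtt r_0,\mathtt r_1$ connect the required states, and the total weight is at least $W_m^k$. If $x\notin L$, every path misses the $\tau_j$-states in some block, and the total weight is at most
$$kN2^{-m}\big(6\Lambda(m+1)^2\big)^kW_m^k=2^{-k^2+O(k\log k)}\,W_m^k.$$
Take $\theta_n=\frac12\kappa^{|w_x|}W_m^k$. ∎

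*Proof of Corollary 4.3.* Theorem 3.1 shows that the second statement implies the first. Suppose that the first holds and the second fails. Then a PFSA from Theorem 4.2 has an $\varepsilon$-equivalent soft attention transformer LM with a short encoding.

On strings of length $T$, all activations are polynomially bounded, and each layer has a polynomial Lipschitz constant on this range. Computing with $O(\log T)$ bits therefore determines which conditional probabilities are zero, and gives the logarithms of the others within $1/(T+1)$. The computation consists of a constant number of rounds of iterated additions, maxima, and functions of $O(\log T)$ bits. It is thus in $\mathsf{TC}^0$, as in Merrill and Sabharwal (2023).

Summing the logarithms either detects $p(w_x)=0$ or gives $\log p(w_x)$ within $1+\varepsilon$. For large $n$, comparing this estimate with $\log(2^{-n/2}\theta_n)$ decides $L$. Hence $\mathsf{NC}^1\subseteq\mathsf{TC}^0$, contrary to the assumption. ∎
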